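\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Sublinear Dependence on the Condition Number for an Alternating Nonlinear GMRES with Two Periods on Symmetric Positive Definite Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alternating nonlinear GMRES, aNGMRES($m,p$), performs an NGMRES step of depth $m$ at every $p$th iteration and Richardson steps otherwise. The Richardson steps were introduced to save least-squares solves. We show that they can also lower the order of the number of iterations. We consider symmetric linear systems with eigenvalues in $[1/\kappa,1]$, in exact arithmetic. For every constant period $p\ge m+1$ we determine the worst-case convergence factor, and we show that the worst-case iteration count grows at least like $\kappa/(m+2)$. We then use two periods, so that $K$ Richardson steps alternate with $K$ cycles of restarted GMRES($m+1$). For every fixed $m\ge0$ and $K=\lceil\kappa^{1/4}\rceil$, this method reduces the residual by a factor $\varepsilon\le1/2$ in
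$O\big(\kappa^{1-c/(\log\log\kappa)^4}\log(1/\varepsilon)\big)$
iterations as $\kappa\to\infty$, where $c>0$ is an absolute constant. The bound holds in every dimension and for every initial guess, and the schedule is deterministic. It also holds, in the energy norm, for steepest descent in which exact line searches alternate in this pattern with steps of unit length. The result is asymptotic, and it does not reach the $\sqrt\kappa$ bound of unrestarted Krylov methods.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the iterative solution of
\begin{equation}\label{eq:sys}
Au=b,
\end{equation}
where $A\in\mathbb R^{n\times n}$ is symmetric with eigenvalues in $[1/\kappa,1]$ and $\kappa>1$. In the worst case, Richardson iteration needs about $\kappa\log(1/\varepsilon)$ steps to reduce the residual by a factor $\varepsilon$. Nonlinear GMRES (NGMRES) \cite{WO} accelerates a fixed-point iteration by minimizing the residual over a window of recent iterates. Following alternating Anderson methods \cite{PSP}, He \cite{He} proposed aNGMRES($m,p$), which solves this least-squares problem only at every $p$th iteration. That paper identifies aNGMRES($m,m+1$) with restarted GMRES($m+1$) and bounds the gain of one period when $p\ge m+1$. In this range the method is restarted GMRES with preliminary Richardson steps, a scheme also studied by Sidi and Shapira \cite{SS}. The main purpose of alternation in \cite{He} is to make iterations cheaper. We ask whether alternation can also reduce the number of iterations, by a factor that grows with $\kappa$ while the depth $m$ stays fixed.

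We first recall what is known. Akaike \cite{Ak} and Forsythe \cite{Fo} showed that steepest descent and restarted conjugate gradients slow down as they proceed: the reduction factors of successive cycles never improve. See \cite{PWZ} for a wider family of gradient methods, \cite{VL} for restarted GMRES, and \cite{CST} for the limiting directions. Many practical methods disturb this behavior by varying the iteration. Baker, Jessup and Kolev \cite{BJK} vary the restart length. De Asmundis et al.\ \cite{DA} and Gonzaga and Schneider \cite{GS} insert short steps between exact line searches. Runs of accelerated steps alternating with runs of fixed-point steps appear in \cite{HL,HM}. Large gains are observed in experiments. However, we know of no earlier worst-case bound of order $o(\kappa)$ for a predetermined mixture of unit Richardson steps and restarted cycles of fixed length. For the related Barzilai--Borwein method, the worst-case dependence on $\kappa$ is in fact linear \cite{LS}. The standard ways to do better are to retain a previous search direction, as NGMRES(1) does \cite{GH}, or to prescribe long steps \cite{Yo,AP}. The method studied here does neither.

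We prove two results. First, no constant period helps by more than a constant factor. For every $p\ge m+1$, the worst-case convergence factor of aNGMRES($m,p$) per iteration is at least $(1-1/\kappa)^{11(m+2)}$ (Theorem~\ref{thm:const}). Second, two periods give an unbounded gain. Let one period of length $K+m+1$ be followed by $K-1$ periods of length $m+1$, and repeat this pattern. If $K$ exceeds a threshold that depends only on $m$, then in exact arithmetic
\begin{equation}\label{eq:main-intro}
\kappa\,K^{-c/(\log\log K)^4}\log(1/\varepsilon)+K^2\log(2\kappa/\varepsilon)
\end{equation}
iterations suffice for every system \eqref{eq:sys} and every initial guess (Theorem~\ref{thm:main}). For $K=\lceil\kappa^{1/4}\rceil$, the saving over the bound $\kappa\log(1/\varepsilon)$ exceeds $\exp((\log\kappa)^{\theta})$ for every $\theta<1$ and all large $\kappa$. It falls short of a fixed power of $\kappa$. The case $m=0$ is included, and there every iteration is a step along the current residual.

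Our proof follows the roots of the residual polynomial over many periods. A damped residual component can become significant again only through long steps. These long steps damp components with smaller eigenvalues, whose return requires still longer steps. Two ingredients make this compounding rigorous. The first is Forsythe's monotonicity argument, applied to all shifts $A+\zeta I$, which shows that long steps occur only early in a run of cycles. The second is an averaging argument over repetitions of the pattern and over scales, which handles eigenvalues that are significant at some times and not at others.

Section~\ref{sec:ngmres} recalls NGMRES and analyzes one cycle. Section~\ref{sec:alt} defines the method with two periods, treats constant periods, and proves \eqref{eq:main-intro}. Section~\ref{sec:app} gives the application to steepest descent and discusses limitations. Section~\ref{sec:con} concludes.

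\section{NGMRES}\label{sec:ngmres}

Write $q(u)=(I-A)u+b$ for the Richardson map and $r_k=Au_k-b$ for the residual. We use the Euclidean norm $\|\cdot\|$ and the norm $\|r\|_A=(r^TAr)^{1/2}$. Logarithms are natural unless a base is shown. Throughout,
\[
s=m+1,\qquad \mu=1/\kappa .
\]
An NGMRES($m$) iteration computes
\begin{equation}\label{eq:ng}
u_k=q(u_{k-1})+\sum_{i=0}^m\beta_i\big(q(u_{k-1})-u_{k-1-i}\big),
\end{equation}
where the $\beta_i$ minimize $\|r_k\|$. Neither \eqref{eq:ng} nor a Richardson iteration increases the residual norm.

A \emph{cycle} consists of $m$ Richardson iterations followed by \eqref{eq:ng}. It is a cycle of GMRES($s$) \cite[Theorem 3.1]{He}. That is, it maps $r$ to $\pi(A)r$, where $\pi$ minimizes $\|\pi(A)r\|$ among polynomials of degree at most $s$ with $\pi(0)=1$.

Let $\nu$ be the measure on the eigenvalues of $A$ defined by $\int f\,d\nu=r^TAf(A)r$. Its mass is $\|r\|_A^2$. The normal equations of the cycle are
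\begin{equation}\label{eq:orth}
\int\pi f\,d\nu=0\qquad\text{for all polynomials $f$ of degree less than $s$}.
\end{equation}
Suppose that $\pi(A)r\ne0$. Then $\pi$ is an orthogonal polynomial of degree $s$ for $\nu$, so
\[
\pi(\lambda)=\prod_{i=1}^s(1-\lambda/x_i),\qquad \mu\le x_1<\dots<x_s\le1 .
\]
The \emph{roots} $x_i$ are the nodes of Gauss quadrature for $\nu$. Thus there are weights $w_i>0$ such that $\int f\,d\nu=\sum_iw_if(x_i)$ whenever $\deg f\le2s-1$; see, for example, \cite{GM}.

\subsection{Improvement in one cycle}

For $\zeta\ge0$ define the shifted energy and the shifted reduction factor of a cycle by
\[
E_\zeta(r)=\int\frac{d\nu(\lambda)}{\lambda+\zeta},
\qquad
\rho(\zeta)=\frac{E_\zeta(\pi(A)r)}{\pi(-\zeta)^2\,E_\zeta(r)} .
\]
Then $E_0(r)=\|r\|^2$, and
\begin{equation}\label{eq:equiv}
\tfrac12\|r\|_A^2\le E_\zeta(r)\le\zeta^{-1}\|r\|_A^2\qquad(0<\zeta\le1).
\end{equation}
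Part (ii) of the next lemma is Forsythe's monotonicity \cite{Fo} for the matrix $A+\zeta I$.

\begin{lemma}\label{lem:cycle}
Let $\zeta\ge0$, and consider cycles that do not produce a zero residual.
\begin{enumerate}
\item[(i)] We have $\rho(\zeta)\le(x_1-\mu)/(x_1+\zeta)$.
\item[(ii)] If a cycle is followed immediately by a cycle with factor $\rho'(\zeta)$, then $\rho(\zeta)\le\rho'(\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde\pi=\pi/\pi(-\zeta)$, $e_0=E_\zeta(r)$ and $e_1=E_\zeta(\tilde\pi(A)r)=\rho(\zeta)e_0$. If $\deg f\le s$ and $f(-\zeta)=1$, then $(f-\tilde\pi)/(\lambda+\zeta)$ is a polynomial of degree less than $s$. Hence \eqref{eq:orth} gives
\begin{equation}\label{eq:repro}
\int\frac{\tilde\pi f}{\lambda+\zeta}\,d\nu=e_1 .
\end{equation}
Take for $f$ the polynomial of the next cycle, normalized at $-\zeta$. The Cauchy--Schwarz inequality gives
\[
e_1^2\le e_0\int\frac{\tilde\pi^2f^2}{\lambda+\zeta}\,d\nu=e_0\,\rho'(\zeta)\,e_1 ,
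\]
which is (ii).

For (i), write $y=\lambda+\zeta$ and $y_1=x_1+\zeta$. By \eqref{eq:repro} with $f=1$ and Gauss quadrature,
\[
e_0-e_1=\int\frac{1-\tilde\pi}{\lambda+\zeta}\,d\nu=\sum_i\frac{w_i}{x_i+\zeta}\ge\frac{w_1}{y_1}.
\]
Factor $\tilde\pi=(1-y/y_1)h$, where $h(\lambda)=\prod_{i\ge2}(x_i-\lambda)/(x_i+\zeta)$, so that $0<h(x_1)\le1$. On the spectrum of $A$,
\[
\frac{\tilde\pi^2}{y}\le\Big(\frac1{\mu+\zeta}-\frac2{y_1}+\frac y{y_1^2}\Big)h^2 .
\]
The right side is a polynomial of degree $2s-1$ that vanishes at $x_2,\dots,x_s$. Therefore
\[
e_1\le w_1\Big(\frac1{\mu+\zeta}-\frac1{y_1}\Big)\le(e_0-e_1)\,\frac{x_1-\mu}{\mu+\zeta},
\]
and rearranging gives (i).
\end{proof}

A \emph{step} will mean either a whole cycle or a Richardson iteration that is not part of a cycle. A Richardson step has the polynomial $1-\lambda$ and the single root $1$. The \emph{length} of a sequence of steps is $\sum1/x$, summed over all their roots with multiplicity. For $m=0$ this is the sum of the step sizes.

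\begin{lemma}\label{lem:length}
If a sequence of steps of length $T$ maps $r$ to $r'\neq0$, then
\[
\|r'\|^2\le e^{-\mu T/s}\|r\|^2,\qquad E_\zeta(r')\le e^{2\zeta T}E_\zeta(r)\quad(\zeta\ge0).
\]
\end{lemma}

\begin{proof}
It suffices to consider one step, and both bounds are clear for a Richardson step. For a cycle, Lemma~\ref{lem:cycle}(i) gives $\rho(0)\le1-\mu/x_1$, and $1/x_1\ge T/s$. It also gives $\rho(\zeta)\le1$, and $\pi(-\zeta)=\prod_i(1+\zeta/x_i)\le e^{\zeta T}$.
\end{proof}

\section{Alternating NGMRES}\label{sec:alt}

The method aNGMRES($m,p$) uses \eqref{eq:ng} when $p$ divides $k$ and sets $u_k=q(u_{k-1})$ otherwise. For $p\ge s$, each period consists of $p-s$ Richardson steps and one cycle. Algorithm~\ref{alg:two} uses the period $K+s$ once, then the period $s$ for $K-1$ times, and repeats. One pass through its outer loop is called a \emph{round}, and takes $(s+1)K$ iterations. Only the current iterate is carried from one step to the next.

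\begin{algorithm}[h]
\caption{Alternating NGMRES with depth $m$ and periods $K+m+1$ and $m+1$}\label{alg:two}
\begin{algorithmic}[1]
\State Choose $u_0$, $m\ge0$ and $K\ge1$
\For{$t=1,2,\dots$}
\State perform $K$ Richardson iterations
\For{$j=1,\dots,K$}
\State perform $m$ Richardson iterations, then one NGMRES($m$) iteration \eqref{eq:ng}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with constant periods}

For $p\ge s$ define
\[
\chi=\min_{\deg Q\le s,\ Q(0)=1}\ \max_{\mu\le\lambda\le1}\big|(1-\lambda)^{p-s}Q(\lambda)\big| .
\]
Upper bounds of this type appear in \cite{SS,He}. We show that $\chi$ is attained in every period, by the argument that identifies worst-case and ideal GMRES for normal matrices \cite{GG}. To bound $\chi$ from below we use Newman's inequality \cite{Ne}. It states that if $P$ is a linear combination of powers $y^{a_i}$ with distinct $a_i\ge0$, then
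\begin{equation}\label{eq:newman}
\max_{[0,1]}|yP'(y)|\le11\Big(\sum_ia_i\Big)\max_{[0,1]}|P|.
\end{equation}

\begin{theorem}\label{thm:const}
Let $p\ge m+1$. For every system \eqref{eq:sys}, aNGMRES($m,p$) satisfies $\|r_{jp}\|\le\chi^j\|r_0\|$. Equality holds for all $j$ for some system of order at most $m+2$ and some $r_0\ne0$. Moreover,
\begin{equation}\label{eq:chi}
\chi\ge(1-1/\kappa)^{11(m+2)p}.
\end{equation}
Consequently, for every $k$ there are a system \eqref{eq:sys} and $r_0\neq0$ with $\|r_k\|\ge(1-1/\kappa)^{22(m+2)k}\|r_0\|$.
\end{theorem}

\begin{proof}
The upper bound follows from the minimizing property of a cycle. Let $P_*=(1-\lambda)^{p-s}Q_*$ attain $\chi$. By the characterization of best uniform approximations \cite[Chapter 3]{Ch}, there are at most $s+1$ points $\lambda_i\in[\mu,1]$ with $|P_*(\lambda_i)|=\chi$, and weights $\omega_i>0$, such that
\[
\sum_i\omega_iP_*(\lambda_i)(1-\lambda_i)^{p-s}\lambda_i^l=0,\qquad l=1,\dots,s.
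\]
These are the normal equations of the first period for $A=\operatorname{diag}(\lambda_i)$ and $r_0=(\sqrt{\omega_i})_i$. That period therefore multiplies each component by $\pm\chi$. The same normal equations then hold in every later period.

Next put $P(y)=P_*(1-y)$ and $\Phi(y)=\max_{[0,y]}|P|$. The polynomial $P$ involves only the $m+2$ powers $y^{p-s},\dots,y^p$. Let $C=11(m+2)p$. Rescaling \eqref{eq:newman} to $[0,y]$ gives
\[
\Phi(y)\le\Phi(y')+C\,\Phi(y)\log(y/y'),\qquad0<y'<y.
\]
Applying this on finer and finer partitions of $[1-\mu,1]$ yields $\Phi(1)\le(1-\mu)^{-C}\Phi(1-\mu)$. Since $\Phi(1)\ge P(1)=1$ and $\Phi(1-\mu)=\chi$, we obtain \eqref{eq:chi}.

For the last assertion, if $k<p$ take the scalar matrix $A=\mu$. If $k\ge p$, take the extremal system and $j=\lceil k/p\rceil$. Then $\|r_k\|\ge\|r_{jp}\|$ and $jp\le2k$.
\end{proof}

\subsection{Convergence analysis with two periods}

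By Lemma~\ref{lem:length}, we want rounds whose length is much larger than $K$. We shall show that among about $\log K$ consecutive rounds, either one round is that long or $\|r\|_A$ drops sharply. Set
\begin{equation}\label{eq:param}
L=\log K,\quad J=\lceil L\rceil,\quad Z=\lceil\log_2(2L)\rceil,\quad
H=\frac{L}{40000\,Z^4},\quad G=e^H,\quad\Lambda=K^{1/3}.
\end{equation}
From now on $K$ is sufficiently large in terms of $m$ alone. In particular,
\begin{equation}\label{eq:large}
\begin{gathered}
J\le G\le K^{1/5},\qquad \log(2K)\le\Lambda\le K^{1/2}/6,\qquad 4JK(GK)^{2s}<e^{2\Lambda},\\
12sLJ\le e^{2Z},\qquad Z\ge5,\qquad 200Z^3\le L/8 .
\end{gathered}
\end{equation}

A \emph{block} consists of $J$ consecutive rounds, numbered $t=1,\dots,J$. Let $r^{(i)}$, $0\le i\le2JK$, be the residual after $i$ steps of the block. We call the block \emph{slow} if these residuals are nonzero and
\begin{enumerate}
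\item[(S1)] every round of the block has length at most $GK$;
\item[(S2)] $\|r^{(j)}\|_A\ge e^{-\Lambda}\|r^{(i)}\|_A$ whenever $i\le j$.
\end{enumerate}
In Lemmas~\ref{lem:active}--\ref{lem:sparse} we work inside a slow block. Lemma~\ref{lem:noslow} then derives a contradiction.

\subsubsection{Active eigenvalues}

By (S1), every root $x$ in the block lies in $[1/(GK),1]$. Hence, for $0<\lambda\le1$,
\begin{equation}\label{eq:factor}
|1-\lambda/x|\le GK,\qquad 1+\lambda/x\le e^{2L},\qquad
\log|1-\lambda/x|\le
\begin{cases}-\lambda/x,&x\ge\lambda,\\ 2L,&x<\lambda.\end{cases}
\end{equation}
Let $\pi_{ij}$ be the product of the polynomials of steps $i+1,\dots,j$, so that $r^{(j)}=\pi_{ij}(A)r^{(i)}$. An eigenvalue $\lambda$ of $A$ is \emph{active} after step $j$ if
\begin{equation}\label{eq:active}
\log|\pi_{ij}(\lambda)|\ge-3\Lambda\qquad\text{for all }0\le i\le j .
\end{equation}
In words, any damping that $\lambda$ has received in the block has been almost entirely undone.

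\begin{lemma}\label{lem:active}
If $x$ is a root of a cycle, then some eigenvalue $\lambda\ge x$ is active at the start of that cycle.
\end{lemma}

\begin{proof}
Let the cycle start from $r^{(j)}$, scaled so that $\|r^{(j)}\|_A=1$, and let $\nu$ be the measure of $r^{(j)}$. For $i<j$, the set where $|\pi_{ij}|<e^{-3\Lambda}$ has $\nu$-measure at most $e^{-6\Lambda}\|r^{(i)}\|_A^2\le e^{-4\Lambda}$, by (S2). So the inactive eigenvalues have measure at most $2JKe^{-4\Lambda}$.

Write the polynomial of the cycle as $\pi=(1-\lambda/x)h$. Then $\int\pi h\,d\nu=0$ by \eqref{eq:orth}, and $\pi^2\le\pi h$ on $[0,x]$. By (S2) and \eqref{eq:factor},
\[
e^{-2\Lambda}\le\int\pi^2\,d\nu=\int(\pi^2-\pi h)\,d\nu\le2(GK)^{2s}\,\nu([x,1]).
\]
By \eqref{eq:large}, $\nu([x,1])$ exceeds the measure of the inactive eigenvalues.
\end{proof}

Fix a round $t$. Let $y_j$ be the largest eigenvalue that is active at the start of at least one of its first $j$ cycles. Then $y_1\le\dots\le y_K$, and by Lemma~\ref{lem:active} all roots of the first $j$ cycles are at most $y_j$. The distinct values of $-\log y_j$ are called the \emph{levels} of round $t$. They lie in $[0,2L]$.

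Since $y_1$ is active directly after $K$ Richardson steps, $y_1\le3\Lambda/K<K^{-1/2}$. By (S1), some cycle has a root of at least $1/G$, so $y_K>K^{-1/4}$. Thus every round has a level below and a level above the interval
\[
U=[L/4,L/2].
\]
For $\xi\in U$ we write $v_t(\xi)\le\xi<v_t(\xi)+\ell_t(\xi)$ for the two consecutive levels of round $t$ that enclose $\xi$.

The definition of the levels has the following consequence. If $v<v+\ell$ are consecutive levels of round $t$, then
\begin{equation}\label{eq:first}
\begin{gathered}
\text{$e^{-v}$ is active at the start of some cycle of round $t$,}\\
\text{and all earlier cycles of round $t$ have only roots $x\le e^{-v-\ell}$.}
\end{gathered}
\end{equation}
Indeed, take the first $j$ with $y_j=e^{-v}$.

\subsubsection{Transfer of length between rounds}

Let $X_t$ be the multiset of roots of the cycles of round $t$. We measure the length of the round with each term capped at $1/z$:
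\[
W_t(z)=K+\sum_{x\in X_t}\frac1{\max(x,z)}\quad(z>0),
\qquad
F_t(\xi)=\log\frac{W_t(e^{-\xi})}{K}\quad(\xi\in\mathbb R).
\]
The function $F_t$ is nondecreasing, and by (S1) its values lie in $[0,H]$. At most $zW_t(z)$ elements of $X_t$ are less than or equal to $z$. The next lemma shows that these small roots occur near the beginning of the run of cycles.

\begin{lemma}\label{lem:early}
Let $K^{-1/2}\le\lambda\le1$. If the $j$th cycle of round $t$ has a root smaller than $\lambda$, then $j\le6L\lambda W_t(\lambda)$.
\end{lemma}

\begin{proof}
Use the shift $\zeta=\lambda$. By Lemma~\ref{lem:cycle}(i), the $j$th cycle has $\rho(\lambda)\le1/2$. By Lemma~\ref{lem:cycle}(ii), so do all earlier cycles of the round. The first $j$ cycles therefore multiply $E_\lambda$ by at most $2^{-j}\prod_{x\in X_t}(1+\lambda/x)^2$. By (S2), \eqref{eq:equiv} and \eqref{eq:large}, they multiply it by at least $(\lambda/2)e^{-2\Lambda}\ge e^{-3\Lambda}$.

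By \eqref{eq:factor}, $\log(1+\lambda/x)\le2L\lambda/\max(x,\lambda)$. Also $3\Lambda\le\lambda K$. Hence
\[
j\log2\le4L\lambda\big(W_t(\lambda)-K\big)+3\Lambda\le4L\lambda W_t(\lambda).\qedhere
\]
\end{proof}

Suppose that an eigenvalue $\lambda$ is damped by the late cycles of one round and is active in a later round. Then roots smaller than $\lambda$ must have occurred in between. The next lemma quantifies this.

\begin{lemma}\label{lem:transfer}
Let $v<v+\ell$ be consecutive levels of round $t$, with $v\le L/2$. Let $1\le t'<t$ and $g>0$, and suppose that
\begin{equation}\label{eq:flat}
F_{t'}(v)-F_{t'}(v-g)\le g-2Z .
\end{equation}
Then the following hold.
\begin{enumerate}
\item[(i)] $F_{t''}(v)\ge F_{t'}(v-g)-2Z$ for some $t''$ with $t'<t''\le t$.
\item[(ii)] If $t'=t-1$, then $F_t(v+\ell)\ge F_{t-1}(v-g)+\ell-2Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\lambda=e^{-v}\ge K^{-1/2}$ and $z=\lambda e^g$. Let $j$ be the index of the last cycle of round $t'$ that has a root smaller than $\lambda$, and let $j=0$ if there is none. Let $S$ be $K$ plus the length of the cycles $j+1,\dots,K$ of round $t'$.

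By Lemma~\ref{lem:early}, \eqref{eq:flat} and \eqref{eq:large}, the first $j$ cycles contribute to $W_{t'}(z)$ at most
\[
\frac{sj}{z}\le6sL\,e^{-g}\,W_{t'}(\lambda)\le6sL\,e^{-2Z}\,W_{t'}(z)\le\tfrac12W_{t'}(z).
\]
Hence $W_{t'}(z)\le2S$.

Consider the steps that follow the Richardson steps and the first $j$ cycles of round $t'$, up to the start of the cycle of round $t$ given by \eqref{eq:first}. They include the remaining cycles of round $t'$ and the $K$ Richardson steps of round $t'+1$. These have total length $S$, and all their roots are at least $\lambda$. Let $N$ be the number of roots smaller than $\lambda$ among all the steps considered. Since $\lambda$ is active at the end, \eqref{eq:factor} and \eqref{eq:active} give
\[
-3\Lambda\le-\lambda S+2LN .
\]
As $3\Lambda\le\lambda K/2\le\lambda S/2$, we conclude that
\begin{equation}\label{eq:count}
W_{t'}(z)\le2S\le8LN/\lambda .
\end{equation}

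The $N$ roots belong to cycles of rounds $t'+1,\dots,t$. So $N\le J\lambda\max_{t'<t''\le t}W_{t''}(\lambda)$, and (i) follows from \eqref{eq:count} and $8LJ\le e^{2Z}$. If $t'=t-1$, then by \eqref{eq:first} these roots belong to round $t$ and are at most $a=\lambda e^{-\ell}$. So $N\le aW_t(a)$, and \eqref{eq:count} gives (ii).
\end{proof}

Part (ii) gives a gain when the gap $\ell$ is large compared with $Z$. We next show that large gaps are common. Call $(t,\xi)\in\{1,\dots,J\}\times U$ \emph{wide} if $\ell_t(\xi)\ge200Z^3$. We measure sets of pairs $(t,\xi)$ by counting in $t$ and by Lebesgue measure in $\xi$, so the total measure is $J|U|=JL/4$.

\begin{lemma}\label{lem:sparse}
The wide pairs have measure at least $J|U|/2$.
\end{lemma}

\begin{proof}
Let $\varphi_z(x)=\min\{1/x,(zx)^{-1/2}\}$. For all $x,\lambda>0$,
\begin{equation}\label{eq:point}
\varphi_{\lambda/4}(x)\ge2\varphi_{4\lambda}(x)+\lambda^{-1}\log|1-\lambda/x| .
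\end{equation}
To see this, put $y=\lambda/x$. The claim becomes
\[
\min(y,2\sqrt y)\ge\min(2y,\sqrt y)+\log|1-y| .
\]
For $y\le1$ it follows from $\log(1-y)\le-y$. For $1<y\le4$ it follows from $\sqrt y\le2$ and $\log(y-1)\le y-2$. For $y>4$ it follows from $\log y\le\sqrt y$.

Let $\Theta_t(z)$ be the sum of $\varphi_z(x)$ over all roots of rounds $1,\dots,t$, including those of the Richardson steps. It is nondecreasing in $t$ and nonincreasing in $z$, and $K\le\Theta_t(z)\le JGK$ for $z\le1$.

Let $t\ge2$, let $v\in[L/8,L/2]$ be a level of round $t$, and put $\lambda=e^{-v}$. Sum \eqref{eq:point} over all roots from the start of the block to a moment in round $t$ at which $\lambda$ is active. By \eqref{eq:active} and $3\Lambda/\lambda\le K/2$,
\begin{equation}\label{eq:double}
\Theta_t(\lambda/4)\ge2\Theta_{t-1}(4\lambda)-3\Lambda/\lambda\ge\tfrac32\,\Theta_{t-1}(4\lambda).
\end{equation}

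For integers $i\ge0$ put $P_t(i)=\log(\Theta_t(e^{-i})/K)$. This is nondecreasing in both $t$ and $i$, with values in $[0,2H]$. Let $N_t$ be the number of integers $i$ such that $[i,i+1)$ contains a level $v\in[L/8,L/2]$ of round $t$. For each such $i$, \eqref{eq:double} gives $P_t(i+3)-P_{t-1}(i-2)\ge\log(3/2)$. For every other $i\ge2$ this difference is nonnegative. Split it as
\[
\big(P_t(i+3)-P_t(i-2)\big)+\big(P_t(i-2)-P_{t-1}(i-2)\big)
\]
and sum over $2\le t\le J$ and $2\le i\le J$. The first part telescopes in $i$ and the second in $t$. This gives $\log(3/2)\sum_{t\ge2}N_t\le10JH+2JH$, so $\sum_{t\ge2}N_t\le30JH$.

If $(t,\xi)$ is not wide, then $\xi$ lies less than $200Z^3$ to the right of the level $v_t(\xi)$, and this level lies in $[L/8,L/2]$ by \eqref{eq:large}. Allowing $|U|$ for the first round, the pairs that are not wide have measure at most
\[
|U|+(200Z^3+1)\cdot30JH\le|U|+J|U|/Z\le J|U|/2 .\qedhere
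\]
\end{proof}

\subsubsection{Averaging over rounds and scales}

The gains from Lemma~\ref{lem:transfer}(ii) cannot simply be added up, because $F_t(\xi)$ may fall by a large amount from one round to the next. We therefore pass to a running maximum, which forgets earlier rounds at a slow, fixed rate. Lemma~\ref{lem:transfer}(i) will show that the current round often attains this maximum.

\begin{lemma}\label{lem:noslow}
If $K$ is sufficiently large in terms of $m$, then no block is slow.
\end{lemma}

\begin{proof}
Suppose that a block is slow.

\emph{Step 1: choice of a scale.}
Give a wide pair the class $c_t(\xi)=\lfloor\log_2\ell_t(\xi)\rfloor\in\{1,\dots,Z\}$, and give all other pairs the class $0$. Call $(t,\xi)$ \emph{rising} if $t<J$ and $c_{t+1}(\xi)\ge\max(c_t(\xi),1)$.

For fixed $\xi$, split the indices $t$ of positive class into maximal runs of consecutive indices along which the class strictly decreases. Each run has at most $Z$ elements. Each run starts either at $1$, or at an index $t+1$ for which $(t,\xi)$ is rising. By Lemma~\ref{lem:sparse}, the rising pairs have measure at least
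\[
\frac{J|U|}{2Z}-|U|\ge\frac{J|U|}{3Z}.
\]
Choose the value $c_*$ of $c_{t+1}(\xi)$ that occupies the largest measure among them, and put $g=2^{c_*}$. Then $g\ge100Z^3$, and there is a set $\mathcal E$ of pairs, of measure at least $J|U|/(3Z^2)$, on which $t<J$ and
\begin{equation}\label{eq:scale}
\ell_t(\xi)<2g,\qquad g\le\ell_{t+1}(\xi)<2g .
\end{equation}

\emph{Step 2: the running maximum.}
Put $\eta=g/(24Z^2)$, so that $4Z\le\eta\le g/24$, and define
\[
R_t(\xi)=\max_{1\le t'\le t}\big(F_{t'}(\xi)-\eta(t-t')\big).
\]
Each $R_t$ is nondecreasing, with values in $[0,H]$. Moreover,
\begin{equation}\label{eq:drop}
R_t\ge F_t,\qquad R_{t+1}\ge R_t-\eta .
\end{equation}
For $t<J$, call $(t,\xi)$ \emph{quiet} if each of $F_t$, $R_t$ and $R_{t+1}$ increases by at most $\eta/4$ on $[\xi-3g,\xi+2g]$.

A nondecreasing function $f:\mathbb R\to[0,H]$ satisfies $\int_{\mathbb R}\big(f(\xi+2g)-f(\xi-3g)\big)\,d\xi\le5gH$. By Markov's inequality, the pairs that are not quiet have measure at most
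\[
3J\cdot\frac{20gH}{\eta}=1440Z^2HJ\le\frac{J|U|}{6Z^2}.
\]
So the quiet pairs in $\mathcal E$ have measure at least $J|U|/(6Z^2)$.

\emph{Step 3: the gain at a quiet pair.}
We claim that every quiet pair $(t,\xi)\in\mathcal E$ satisfies
\begin{equation}\label{eq:gain}
R_{t+1}(\xi)\ge R_t(\xi)+g/2 .
\end{equation}
Put $v=v_t(\xi)$, $v'=v_{t+1}(\xi)$ and $\ell'=\ell_{t+1}(\xi)$. By \eqref{eq:scale}, the points $v-g$, $v$, $v'-g$, $v'$ and $v'+\ell'$ all lie in $[\xi-3g,\xi+2g]$.

Let $t'$ attain the maximum that defines $R_t(v-g)$. Then
\[
F_{t'}(v)-F_{t'}(v-g)\le R_t(v)-R_t(v-g)\le\eta/4\le g-2Z .
\]
If $t'<t$, then Lemma~\ref{lem:transfer}(i) provides $t''\in(t',t]$ with
\[
R_t(v)\ge F_{t''}(v)-\eta(t-t'')\ge R_t(v-g)+\eta-2Z\ge R_t(v-g)+\eta/2 .
\]
This contradicts quietness. Hence $t'=t$, that is, $F_t(v-g)=R_t(v-g)$. Using quietness twice more, we get
\[
F_t(v'-g)\ge R_t(\xi)-\eta/2 .
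\]
Quietness also gives $F_t(v')-F_t(v'-g)\le g-2Z$. So Lemma~\ref{lem:transfer}(ii) applies to the levels $v'<v'+\ell'$ of round $t+1$, and
\[
R_{t+1}(\xi)+\eta/4\ge F_{t+1}(v'+\ell')\ge F_t(v'-g)+g-2Z\ge R_t(\xi)+g-\eta .
\]
Since $\eta\le g/24$, this proves \eqref{eq:gain}.

\emph{Step 4: summation.}
Use \eqref{eq:gain} at the quiet pairs in $\mathcal E$, and \eqref{eq:drop} at all other pairs. Then
\[
H|U|\ge\sum_{t=1}^{J-1}\int_U(R_{t+1}-R_t)\,d\xi
\ge\frac g2\cdot\frac{J|U|}{6Z^2}-\eta J|U|=\eta J|U| .
\]
Thus $H\ge\eta J\ge L$, which contradicts \eqref{eq:param}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$, and for each $m\ge0$ a number $K_0(m)$, with the following property. Let $K\ge K_0(m)$, let $A$ be symmetric with eigenvalues in $[1/\kappa,1]$, and let $0<\varepsilon<1$. For every $b$ and $u_0$, Algorithm~\ref{alg:two} in exact arithmetic satisfies $\|r_k\|\le\varepsilon\|r_0\|$ whenever
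\begin{equation}\label{eq:main}
k\ge\kappa\,K^{-c/(\log\log K)^4}\log(1/\varepsilon)+K^2\log(2\kappa/\varepsilon).
\end{equation}
In particular, for fixed $m$, $K=\lceil\kappa^{1/4}\rceil$ and $\varepsilon\le1/2$, the number of iterations is
\[
O\Big(\kappa^{1-c/(4(\log\log\kappa)^4)}\log(1/\varepsilon)\Big)\qquad\text{as }\kappa\to\infty,
\]
uniformly in the dimension, the system, the initial guess and $\varepsilon$.
\end{theorem}

\begin{proof}
Run $B$ consecutive blocks. Let $r$ be the final residual, which we may assume to be nonzero, and let $T$ be the total length. If $T\ge BGK/2$, then Lemma~\ref{lem:length} gives
\begin{equation}\label{eq:case1}
\|r\|^2\le\exp\Big(-\frac{BGK}{2s\kappa}\Big)\|r_0\|^2 .
\end{equation}

Suppose instead that $T<BGK/2$. Then fewer than $B/2$ blocks violate (S1). By Lemma~\ref{lem:noslow}, at least $B/2$ blocks violate (S2). Take $\zeta=1/K$. By \eqref{eq:equiv}, each of these blocks contains a sequence of consecutive steps that multiplies $E_\zeta$ by at most $2Ke^{-2\Lambda}\le e^{-\Lambda}$. By Lemma~\ref{lem:length}, all the remaining steps together multiply $E_\zeta$ by at most $e^{2T/K}\le e^{BG}$. For large $K$ we have $\Lambda/2-G\ge1$, so $E_\zeta(r)\le e^{-B}E_\zeta(r_0)$. Since $E_\zeta\le E_0\le2\kappa E_\zeta$, it follows that
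\begin{equation}\label{eq:case2}
\|r\|^2\le2\kappa e^{-B}\|r_0\|^2 .
\end{equation}

Both \eqref{eq:case1} and \eqref{eq:case2} give $\|r\|\le\varepsilon\|r_0\|$ if
\[
B=\Big\lceil\frac{4s\kappa}{GK}\log(1/\varepsilon)+2\log(2\kappa/\varepsilon)\Big\rceil .
\]
The number of iterations in these blocks is
\[
(s+1)KJB\le\frac{4s(s+1)J}{G}\,\kappa\log(1/\varepsilon)+4(s+1)KJ\log(2\kappa/\varepsilon).
\]
For $K$ large in terms of $m$ we have $4s(s+1)J\le G^{1/2}$, $4(s+1)J\le K$ and $Z\le2\log L$. The last inequality gives $G^{1/2}\ge K^{c/(\log\log K)^4}$ with $c=10^{-7}$. Residual norms never increase, so \eqref{eq:main} is sufficient.

Finally, for $K=\lceil\kappa^{1/4}\rceil$ and large $\kappa$ we have $\log K\ge\frac14\log\kappa$ and $\log\log K\le\log\log\kappa$. For $\varepsilon\le1/2$, the second term of \eqref{eq:main} is $O(\sqrt\kappa\,\log\kappa\,\log(1/\varepsilon))$. This proves the last assertion.
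\end{proof}

The parameter $K$ need not depend on $\kappa$. Fix $m$ and any number $\Gamma\ge1$, and choose $K\ge K_0(m)$ with $K^{c/(\log\log K)^4}\ge2\Gamma$. By \eqref{eq:main}, this single periodic schedule satisfies
\[
\limsup_{k\to\infty}\|r_k\|^{1/k}\le e^{-\Gamma/\kappa}
\]
for every system \eqref{eq:sys} with $\kappa\ge2\Gamma K^2$. Thus, at a fixed depth, two periods achieve any prescribed speed-up over the worst-case rate of Richardson iteration. By Theorem~\ref{thm:const}, a constant period $p\ge m+1$ achieves at most $11(m+2)$.

\section{Applications and practical considerations}\label{sec:app}

\subsection{Steepest descent and restarted conjugate gradients}

Let $f(u)=\frac12u^TAu-b^Tu$, with minimizer $u^*$.

\begin{corollary}\label{cor:sd}
Under the assumptions of Theorem~\ref{thm:main}, replace each cycle of Algorithm~\ref{alg:two} by $m+1$ iterations of the conjugate gradient method, started afresh from the current iterate. Then $f(u_k)-f(u^*)\le\varepsilon^2\big(f(u_0)-f(u^*)\big)$ whenever \eqref{eq:main} holds.
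\end{corollary}

\begin{proof}
Put $\hat r=A^{1/2}(u-u^*)$, so that $f(u)-f(u^*)=\frac12\|\hat r\|^2$. A Richardson step multiplies $\hat r$ by $I-A$. A run of $s$ conjugate gradient iterations multiplies it by the polynomial $\pi(A)$ that minimizes $\|\pi(A)\hat r\|$ subject to $\deg\pi\le s$ and $\pi(0)=1$. So after each step, $\hat r$ equals the residual of Algorithm~\ref{alg:two} started with residual $\hat r_0$. The proof of Theorem~\ref{thm:main} bounds this residual at the end of a block, and $f$ does not increase afterwards.
\end{proof}

For $m=0$, the method of Corollary~\ref{cor:sd} is gradient descent that alternates $K$ steps of size $1$ with $K$ exact line searches. Either step rule alone needs on the order of $\kappa\log(1/\varepsilon)$ iterations in the worst case. With $K=\lceil\kappa^{1/4}\rceil$ and $\varepsilon\le1/2$, their alternation needs $o(\kappa)\log(1/\varepsilon)$.

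\subsection{Practical considerations}

Algorithm~\ref{alg:two} has the storage requirements of NGMRES($m$) and solves one least-squares problem per $m+2$ iterations on average. It needs an upper bound on the spectrum, which is used to scale $A$.

Theorem~\ref{thm:main} is a statement about the order of growth. Our constant $c$ is very small and our threshold $K_0(m)$ is very large, so the bound gives no useful number for condition numbers met in practice. The proof also relies on residual components staying exponentially small for many steps. Rounding errors prevent this, and we make no claim about fixed-precision arithmetic. Finally, if one previous direction may be retained, NGMRES(1) reproduces the conjugate residual method on \eqref{eq:sys} \cite{GH} and has the better bound $O(\sqrt\kappa\log(2/\varepsilon))$. Our result isolates what alternation achieves when no direction is retained across least-squares solves.

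\section{Conclusion}\label{sec:con}

We have studied alternating NGMRES of fixed depth $m$ on symmetric positive definite systems, in exact arithmetic. With any constant period $p\ge m+1$, the worst-case iteration count is linear in the condition number. With two periods in a deterministic pattern, it is at most of order $\kappa^{1-c/(\log\log\kappa)^4}$ per digit of accuracy, for some absolute $c>0$ and every initial guess. The fixed-point steps of an alternating method can therefore be a source of acceleration, even at depth zero.

We do not know whether some deterministic schedule of Richardson steps and cycles of fixed length saves a fixed power of $\kappa$. The corresponding questions for overlapping windows $2\le p\le m$, for nonlinear problems, and for finite precision are not addressed here.

\end{document}
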